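# Sub-Nyquist Shadow Tomography of Local Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Barreto and Lidar showed that the Pauli-signal matrix $S_{ij}=\mathrm{Tr}(O_i\rho(t_j))$ can be reconstructed from few device shots when its rows are sparse in a transform basis. We determine the shot cost, up to logarithmic factors, when sparsity is replaced by geometric locality. Let $n$ qubits on a $D$-dimensional lattice evolve from an unknown state under an unknown time-independent Lindbladian of bounded range and strength. Each shot supplies one copy of the state at one of $N$ equally spaced times in $[0,T]$. If copies can be measured jointly, then $\widetilde{\mathcal O}(\min\{N,n,T^{D/(D+1)}\}/\epsilon^2)$ shots reconstruct the traces of $M$ bounded-weight Pauli observables, each to root-mean-square error $\epsilon$. For a chain, the cost thus grows at most as $\sqrt T$, up to logarithms. We prove a matching lower bound for all protocols in this access model, for small $\epsilon$ and interaction range above a constant depending on $D$. In contrast, for every $\kappa>0$ there is a finite range at which nonadaptive Pauli measurements need $T^{1-\kappa}$ shots on large lattices and fine time grids. Our optimal protocol is not computationally efficient. For a single trace, and with access to off-grid times, we give a polynomial-time protocol that uses $\mathcal O(T^{1-c})$ shots at fixed accuracy, for some $c=c(D)>0$.

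## I. Introduction

A quantum simulator reveals its dynamics one run at a time. Following many observables over a long window therefore takes many runs, and it is natural to ask how many are necessary.

Barreto and Lidar [1] formulated this question as follows. A black box prepares $\rho(t_j)$ at any requested timestep $t_j=jT/N$. Given $M$ low-weight Pauli strings $O_i$, one must estimate every row of $S_{ij}=\mathrm{Tr}(O_i\rho(t_j))$ to root-mean-square error (RMSE) $\epsilon$, using as few shots as possible. Their Compressed Sensing Shadow Tomography (CSST) protocol uses $\widetilde{\mathcal O}(s/\epsilon^2)$ shots when every row is $s$-sparse in a Fourier or cosine basis.

Sparsity is a property of the unknown answer, and it can fail. What is usually known in advance is that the interactions are local. Locality bounds the rate of change of each trace, so at fixed accuracy $\mathcal O(T)$ timesteps suffice. We call this linear cost the Nyquist cost. It appears unavoidable, because a local system can carry an arbitrary message of nearly $T$ bits past the observed qubit.

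We show that it can always be avoided. For time-independent local dynamics on a $D$-dimensional lattice, with both the generator and the initial state unknown, the optimal number of shots is

$$
N_{\rm tot}=\widetilde\Theta\!\left(\frac{N_*}{\epsilon^2}\right),\qquad N_*\equiv\min\left\{N,\ n,\ T^{D/(D+1)}\right\}. \tag{1}
$$

The tilde hides powers of $\log(MT/\epsilon\delta)$, where $\delta$ is the failure probability. The upper bound (Theorem III.2) needs no sparsity, mixing, or translation invariance. It does use joint measurements on stored copies, with no bound on their circuit size. The lower bound (Theorem IV.1) holds for small $\epsilon$ and a sufficiently large constant interaction range. It applies already to one single-qubit observable of a closed system.

The exponent has a simple origin. Cut the window into blocks of duration $\tau$. Within a block, a trace is determined by the state at the start of the block and by the $\mathcal O(\tau^D)$ couplings in a light cone. There are $T/\tau$ starting states, while the couplings are the same in every block. This suggests a cost of $T/\tau+\tau^D$, which is smallest at $\tau\sim T^{1/(D+1)}$.

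The difficulty is that both ingredients are unknown at once. The observables to be measured on a starting state depend on the couplings, and they do not commute. The couplings need not be identifiable from one trajectory, and the starting states have exponentially many parameters. Our protocol attains the additive cost without learning either.

Two further results locate the source of the saving.

- **Nonadaptive Pauli measurements cannot achieve it.** For any $\kappa>0$, they need $T^{1-\kappa}$ shots at some finite range depending on $\kappa$, on large lattices and fine grids (Theorem IV.2). This covers CSST with any decoder.
- **Unbounded computation is not needed to beat the Nyquist cost.** If the device can be stopped at off-grid times, any one trace can be reconstructed at fixed accuracy in polynomial time, by joint measurements on $\mathcal O(T^{1-c})$ shots (Theorem III.3).

Section II reviews earlier work and fixes the model. Section III presents the protocols, Section IV the lower bounds, and Section V some open problems. The appendices contain a table of notation and the remaining proofs.

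## II. Background

Let $\mathbf s_i$ be the $i$th row of $S$. As in [1], we set $\mathrm{RMSE}(\mathbf s_i,\widehat{\mathbf s}_i)=\|\mathbf s_i-\widehat{\mathbf s}_i\|_2/\sqrt N$. The goal is RMSE at most $\epsilon$ for all $i$ simultaneously, with probability at least $1-\delta$. Throughout, $T\ge1$ and $\epsilon,\delta\in(0,1/2]$, and logarithms are natural unless marked otherwise.

### A. Prior Work

#### 1. Shadow Tomography

Local classical shadows estimate $M$ Pauli strings of weight at most $w$ in one state, each to accuracy $\epsilon$, from

$$
\mathcal O\big(3^w\epsilon^{-2}\log(M/\delta)\big) \tag{2}
$$

snapshots, with failure probability at most $\delta$ [2]. Joint measurements handle arbitrary known observables [3]. Sinha [4] gave an efficient, dimension-independent method. Dimension-independent bounds polylogarithmic in $M$ were obtained in [5, 6] by combining pretty good measurements with the minimax theorem, and we borrow that combination. These results apply to our task when the generator is known, since the Heisenberg-evolved observables are then known too.

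#### 2. Structured Time Series

CSST [1] is the closest earlier work. Off-grid frequencies are treated by Fourier-sparse interpolation [7, 8], and forecasting is possible when the reduced dynamics has a short memory [9]. Each of these approaches assumes that the observed signal is simple in some way. Section IV C shows that locality does not imply sparsity in any fixed basis.

#### 3. Generator Learning

Local Lindbladians can be learned to coefficient accuracy $\xi$ from $\widetilde{\mathcal O}(\xi^{-2})$ experiments with chosen input states [10–13]. The light-cone estimate (7) below converts this into a trace error $\widetilde{\mathcal O}(\xi T^{D+1})$, which leads to $\widetilde{\mathcal O}(T^{2D+2}/\epsilon^2)$ experiments. For Hamiltonians, interleaved control allows far fewer [14]. The black box of [1] offers neither chosen inputs nor control, and our lower bounds concern that model.

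### B. Signal model and the light cone

The qubits occupy a $D$-dimensional cube of side $n^{1/D}$, with distances measured in the $\ell_\infty$ norm. Fix a range $r\ge1$. Let $\mathfrak L_v$ be the set of Lindblad generators of diamond norm at most $1$ that act on the qubits within distance $r$ of site $v$. This is a compact convex set of constant dimension. We call $\mathcal L=\sum_v\mathcal L_v$ *admissible* if every $\mathcal L_v\in\mathfrak L_v$.

The state is $\rho(t)=e^{t\mathcal L}(\rho_0)$, with $\mathcal L$ admissible and $\rho_0$ arbitrary. A shot delivers one copy of $\rho(t_j)$, which cannot be returned to the device. The $O_i$ have weight between $1$ and $w$, and their supports need not be connected. Implicit constants may depend on $D$, $r$, and $w$.

We use the following form of the Lieb-Robinson bound for open systems [15, 16]. Appendix B gives a short proof.

**Lemma II.1 (Light cone).** *Let $O$ be a Pauli string of weight at most $w$, let $\mathrm{dist}(v)$ be the distance from $v$ to its support, and let $z=(4r+1)^D$. Suppose $A(0)=O$ and $\dot A(u)=\mathcal K(u)^\dagger A(u)$, where $\mathcal K(u)$ is admissible and piecewise constant. Then for all $d,u\ge0$,*

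$$
\sum_{v:\ \mathrm{dist}(v)>d}\ \max_{\mathcal M\in\mathfrak L_v}\|\mathcal M^\dagger A(u)\|\le 2wz\,e^{ezu-d/(2r)}.
$$

## III. Estimation via Anchors and Probes

### A. Method overview

We first isolate the property of the dynamics that replaces sparsity. Write $x$ for a trajectory $(\rho_x(t_1),\dots,\rho_x(t_N))$ and $S(x)$ for its signal matrix.

**Definition III.1 (Predictability).** A family of trajectories is *$(m,P,\eta)$-predictable* if the following objects exist.

- A map $j\mapsto c(j)$ from timesteps to a set of at most $m$ timesteps, called *anchors*.
- For each $i$, a set of at most $e^P$ labels $\theta$, and Hermitian operators $A_{ij}^\theta$ of norm at most $1$.
- For each $i$ and each trajectory $x$, a label $\theta=\theta_i(x)$ such that

$$
\left|S_{ij}(x)-\mathrm{Tr}\big(A_{ij}^{\theta}\,\rho_x(t_{c(j)})\big)\right|\le\eta\quad\text{for all }j. \tag{3}
$$

The anchor states are unrestricted, and the protocol is not told the labels. It proceeds in rounds, with all observables initially unresolved.

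1. Collect $k$ copies at each anchor.
2. Collect one copy at each of $R$ independent, uniformly random timesteps, called *probes*.
3. Measure these copies jointly to obtain a candidate trace for every unresolved observable.
4. Test the candidates with local classical shadows. Keep those that pass, and repeat for the rest.

All sampling times can be drawn before the experiment starts.

### B. One measurement for many estimation problems

Consider a finite ensemble in which $x$ has probability $\pi_x>0$ and a register $Q$ is in state $\sigma_x$. For a real function $g$, let $\mathrm{mmse}(g|Q)$ be the least mean squared error with which a measurement of $Q$ can estimate $g(x)$. On the support of $\bar\sigma=\sum_x\pi_x\sigma_x$, define

$$
\mathcal J_{\bar\sigma}(B)=\int_0^\infty(\bar\sigma+u)^{-1}B(\bar\sigma+u)^{-1}\,du,\qquad E_{x'}=\mathcal J_{\bar\sigma}(\pi_{x'}\sigma_{x'}).
$$

The operators $E_{x'}$ form the pretty good measurement (PGM) of Beigi and Tomamichel [17]. We write $\mathsf H$ for von Neumann entropy and $\mathsf I$ for mutual information.

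**Lemma III.1.**

*(a) The PGM outcome $x'$ satisfies $\mathbb E\,(g(x)-g(x'))^2\le2\,\mathrm{mmse}(g|Q)$ for every $g$.*

*(b) Let $|g|\le1$. Suppose that, given $x$, the bit $Y=\pm1$ has mean $g(x)/2$ and is independent of $Q$. Then $\mathrm{mmse}(g|Q)\le162\,\mathsf I(x:Y|Q)$.*

Part (a) is the counterpart of a theorem of Mishra, Lami, and Wilde for the square-root measurement [18]. Part (b) is in the spirit of the classical relation between information and estimation [19]. Both are proved in Appendix C.

The PGM does not depend on $g$. It is therefore enough to estimate each entry $S_{ij}$ by its own measurement, even if these measurements are incompatible.

### C. The error after one round

**Proposition III.1.** *Consider an $(m,P,\eta)$-predictable family and a nonempty set $\mathcal A$ of observables. There is a measurement of the at most $mk+R$ copies from steps 1 and 2 whose outputs $\widehat{\mathbf s}_i\in[-1,1]^N$ satisfy, for every trajectory in the family,*

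$$
\frac1{|\mathcal A|}\sum_{i\in\mathcal A}\mathbb E\,\mathrm{RMSE}(\mathbf s_i,\widehat{\mathbf s}_i)^2\le325\left(\frac PR+\frac1k+\eta^2\right). \tag{4}
$$

*Proof.* We adapt the chain-rule argument of Yang and Barron [20], with the anchor copies as quantum side information.

First let $x$ be drawn from a finitely supported prior. Fix $i$, and write $g_j(x)=S_{ij}(x)$, $\theta=\theta_i(x)$, and $\beta=1/k+\eta^2$. Let $Q$ contain all the anchor copies.

*If the label were known.* Condition on $\theta$. Measuring $A_{ij}^\theta$ on the $k$ copies at $c(j)$ and averaging gives an estimate of $g_j$ with variance at most $1/k$ and bias at most $\eta$. Let $x'$ be the outcome of the PGM on $Q$ for the prior conditioned on $\theta$. Lemma III.1(a) gives

$$
\mathbb E\,(g_j(x)-g_j(x'))^2\le2\beta\quad\text{for every }j. \tag{5}
$$

*The probes carry little additional information.* For the analysis only, measure each probe with the POVM $\{(I\pm O_i/2)/2\}$. Let $Z_q$ record the timestep and outcome of the $q$th probe, and let $Z=(Z_1,\dots,Z_R)$. Given $x$, the $Z_q$ are independent of $Q$ and of each other, with law

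$$
\mu_x(j,y)=\frac{1+y\,g_j(x)/2}{2N}.
$$

Relative entropy is at most the $\chi^2$ divergence, so

$$
\mathrm{KL}(\mu_x\|\mu_{x'})\le\frac1{3N}\sum_j(g_j(x)-g_j(x'))^2.
$$

The variable $x'$ is obtained from $(Q,\theta)$, and it is independent of $Z$ given $x$. Data processing, the bound of entropy by cross entropy, and Eq. (5) give

$$
\mathsf I(x:Z|Q\theta)=\mathsf H(Z|Q\theta)-\mathsf H(Z|x)\le\mathsf H(Z|x')-\mathsf H(Z|x)\le R\,\mathbb E\,\mathrm{KL}(\mu_x\|\mu_{x'})\le R\beta.
$$

Since $\theta$ is a classical function of $x$ with at most $e^P$ values,

$$
\mathsf I(x:Z|Q)=\mathsf I(\theta:Z|Q)+\mathsf I(x:Z|Q\theta)\le P+R\beta.
$$

*Removing the label.* By the chain rule, some $q\le R$ has $\mathsf I(x:Z_q|QZ_{<q})\le P/R+\beta$. The timestep in $Z_q$ is uniform and independent of $(x,Q,Z_{<q})$. Conditioning on it and applying Lemma III.1(b) gives

$$
\frac1N\sum_j\mathrm{mmse}(g_j|QZ_{<q})\le162\,(P/R+\beta). \tag{6}
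$$

Let $Q'$ consist of $Q$, the unmeasured probes, and their timesteps. A channel maps $Q'$ to $QZ_{<q}$, so Eq. (6) also holds with $Q'$ in its place. The PGM on $Q'$ depends on neither $i$ nor $j$. Output the signal matrix of its outcome. By Lemma III.1(a), the expected squared RMSE is at most $324(P/R+\beta)$ for every $i$.

*Removing the prior.* For a finite subfamily $\mathcal X$, the prior average of the left side of Eq. (4) is bilinear in the prior and in the POVM with outcomes in $\mathcal X$. Both range over compact convex sets. The minimax theorem gives one POVM with risk at most $324(P/R+\beta)$ for every $x\in\mathcal X$.

Trajectories form a bounded set in a finite-dimensional space. We may therefore choose $\mathcal X$ so that every trajectory is within trace distance $\xi$ of a member of $\mathcal X$ at all timesteps. Replacing a trajectory by that member changes the risk by $\mathcal O((mk+R)\xi)$. Taking $\xi$ small enough proves Eq. (4). ∎

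### D. From the average observable to every observable

Classical shadows can check a proposed trace at a cost independent of its length. Appendix D proves the following.

**Lemma III.2 (Testing candidates).** *Given $M$ candidates in $[-1,1]^N$ and $\delta'\le1/2$, there is a test using $\mathcal O(\epsilon^{-2}\log^3(M/\epsilon\delta'))$ snapshots that, with probability at least $1-\delta'$, accepts every candidate with RMSE at most $\epsilon/16$ and rejects every candidate with RMSE above $\epsilon$.*

**Theorem III.1 (Predictable families).** *Let the family be $(m,P,\epsilon/1000)$-predictable. With joint measurements, all $M$ traces can be reconstructed to RMSE $\epsilon$ with probability at least $1-\delta$, using*

$$
N_{\rm tot}=\mathcal O\!\left(\frac{(m+P)\log(M/\delta)+\log^4(M/\epsilon\delta)}{\epsilon^2}\right).
$$

*Proof.* Take $\eta=\epsilon/1000$, $k=\lceil\eta^{-2}\rceil$, and $R=\lceil(P+1)\eta^{-2}\rceil$. The right side of Eq. (4) is then below $\frac12(\epsilon/16)^2$. Run $b=\lceil\log_2(2M/\delta)\rceil$ rounds, with $\mathcal A$ the unresolved set and $\delta'=\delta/(2b)$.

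By Markov's inequality, the expected number of candidates in a round with RMSE above $\epsilon/16$ is at most $|\mathcal A|/2$. Hence the expectation of $|\mathcal A|$, multiplied by the indicator that no test has yet failed, at least halves in every round. The probability that all tests succeed and some observable remains unresolved is thus at most $M2^{-b}\le\delta/2$. Some test fails with probability at most $\delta/2$. Outside these two events, every output has RMSE at most $\epsilon$. Summing the shots over the rounds gives the stated count. ∎

### E. How many anchors are needed?

Fix an integer $1\le m\le T$ and let $\tau=T/m$. Group the timesteps by the value of $\lceil jm/N\rceil$, and let $c(j)$ be the first timestep in the group of $j$. Then $0\le t_j-t_{c(j)}\le\tau$.

For the observable $O_i$, let $\Lambda$ be the set of sites within distance $d=2r(ez\tau+\log(2w/\eta))$ of its support, and let $V=|\Lambda|$. For each $v\in\Lambda$, choose a diamond-norm $\xi$-net of $\mathfrak L_v$, where $\xi=\eta/(2\tau V)$. Each net can be taken to have $(3/\xi)^{\mathcal O(1)}$ points.

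A label $\theta$ selects one point from each net. Let $\mathcal K_\theta$ be the sum of the selected generators, and set

$$
A_{ij}^\theta=e^{(t_j-t_{c(j)})\mathcal K_\theta^\dagger}(O_i).
$$

Heisenberg evolution does not increase the operator norm, so $\|A_{ij}^\theta\|\le1$. For the label nearest to the true generator and any $u\le\tau$, Duhamel's formula and Lemma II.1 give

$$
\big\|e^{u\mathcal L^\dagger}O_i-e^{u\mathcal K_\theta^\dagger}O_i\big\|\le\int_0^u\big\|(\mathcal L-\mathcal K_\theta)^\dagger e^{s\mathcal L^\dagger}O_i\big\|\,ds\le\tau V\xi+w\,e^{ez\tau-d/(2r)}=\eta. \tag{7}
$$

This implies Eq. (3) for every initial state. Because $\mathcal L$ is time independent, one label serves all blocks. The family of all admissible trajectories is therefore $(m,P,\eta)$-predictable with

$$
P=\mathcal O\big(V\log(\tau V/\eta)\big),\qquad V\le\min\left\{n,\ \mathcal O\big((\tau+\log(1/\eta))^D\big)\right\}. \tag{8}
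$$

### F. Local dynamics: end-to-end guarantee and shot reduction

**Theorem III.2 (End-to-end guarantee).** *Let $\lambda=\log(MT/\epsilon\delta)$. There is a protocol with joint measurements that, for every admissible $\mathcal L$ and every $\rho_0$, reconstructs all $M$ traces to RMSE $\epsilon$ with probability at least $1-\delta$, using*

$$
N_{\rm tot}=\mathcal O\!\left(\frac{N_*\lambda^2+\lambda^{D+3}}{\epsilon^2}\right).
$$

*Proof.* Apply Theorem III.1 in one of three ways.

- If $N_*=N$, make every timestep its own anchor and take $A_{ij}=O_i$, so that $P=0$.
- If $N_*=n$, then $n\le T$. Take $m=1$, and Eq. (8) gives $P=\mathcal O(n\lambda)$.
- Otherwise take $m=\lfloor T^{D/(D+1)}\rfloor$. Then $\tau\le2T^{1/(D+1)}$, and Eq. (8) gives $P=\mathcal O(N_*\lambda+\lambda^{D+1})$. ∎

At fixed accuracy and $N\ge T$, this improves on the Nyquist cost by a factor $\widetilde\Omega(T^{1/(D+1)})$.

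More knowledge of the generator gives a larger saving. Suppose the admissible generator lies in a known real linear space of dimension $p\ge1$. Since $\|\mathcal L\|_\diamond\le n$, a net of resolution $\eta/T$ gives $m=1$ and $P\le p\log(3nT/\eta)$. The cost is then $p\,\epsilon^{-2}\,\mathrm{polylog}(nMT/\epsilon\delta)$, still for an arbitrary unknown initial state. The noisy Heisenberg model of [1], with its coupling and both noise rates unknown, has $p=3$.

### G. A polynomial-time protocol for one trace

The measurement in Proposition III.1 solves a semidefinite program of at least exponential size. A smaller polynomial saving is available efficiently.

**Theorem III.3 (Efficient reconstruction).** *Suppose the device can be stopped at any $t\in[0,T]$ and copies can be measured jointly. There are $c,C>0$, depending only on $D$, such that any one trace can be reconstructed to RMSE $\epsilon$ with probability at least $2/3$, for every admissible $\mathcal L$ and every $\rho_0$, using $\mathcal O(T^{1-c}\epsilon^{-C})$ shots and $\mathrm{poly}(N,T,1/\epsilon)$ quantum gates and classical operations.*

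The protocol builds its predictors by a sequence of least-squares fits. Appendix F gives the proof.

## IV. Lower Bounds

### A. Wave packets with little dispersion

Both lower bounds need a wave packet that travels far without spreading. Let $\mathsf S$ be the right shift on a finite interval of integers, truncated at the endpoint. For an integer $\nu\ge1$, define

$$
h_\nu=\frac i2\sum_{l=1}^\nu\gamma_l\big(\mathsf S^l-(\mathsf S^\dagger)^l\big).
$$

The real coefficients $\gamma_l$ solve the Vandermonde system $\sum_l\gamma_l\,l=1$ and $\sum_l\gamma_l\,l^{2p-1}=0$ for $2\le p\le\nu$.

Fix a smooth function $\varphi$ that is positive on $(0,1)$ and zero elsewhere. For a width $W\ge2$, let $\phi_u$ be the unit vector with entries proportional to $\varphi((q-u)/W)$, for $q\in\mathbb Z$.

**Lemma IV.1 (Transport).** *If $u\ge0$ and the interval contains all integers in $(u_0,u_0+u+W)$, then $\|e^{-iuh_\nu}\phi_{u_0}-\phi_{u_0+u}\|\le C_\nu\,u\,W^{-2\nu-1}$.*

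*Proof.* Let $\psi_s(q)=\varphi((q-s)/W)$, which has norm $\Theta(\sqrt W)$. By Taylor's theorem,

$$
(-ih_\nu\psi_s)(q)=\frac12\sum_l\gamma_l\big(\psi_s(q-l)-\psi_s(q+l)\big)=\partial_s\psi_s(q)+\mathcal O(W^{-2\nu-1}).
$$

The remainder is nonzero on $\mathcal O(W)$ sites. Integrating with Duhamel's formula and normalizing gives the claim. ∎

### B. Arbitrary measurements

**Theorem IV.1 (Optimality).** *For each $D$ there are $r_0,\epsilon_0,c>0$ such that the following holds for $r\ge r_0$ and $\epsilon\le\epsilon_0$. Suppose a protocol reconstructs the trace of Pauli $X$ on a corner qubit to RMSE $\epsilon$ with probability at least $2/3$, for all admissible Hamiltonian generators and pure initial states. Then its worst-case shot count is at least $cN_*/\epsilon^2$. The protocol may choose timesteps adaptively and measure all copies jointly.*

*Proof.* We hide $K=\Theta(\ell^D)$ signs in the couplings within distance $\mathcal O(\ell)$ of the corner. A reversible machine fetches and displays them one at a time. This takes $\Theta(\ell^{D+1})$ steps, and at each step the machine's state depends on at most one sign.

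*The machine.* Take cells $v\in\{0,\dots,2\ell\}^D$. Fix a nearest-neighbor spanning tree rooted at $0$ in which $v$ has depth $\|v\|_1$, and order the children of each cell. Call a cell *active* if its first coordinate is at least $\ell$. Each of the $K$ active cells $a$ is assigned a sign $x_a=\pm1$. Let $\vartheta\le\pi/4$ be an angle to be chosen later.

Each cell has a data qubit and a control register. The control register records whether a *marker* is present, the number $p(v)$ of visits the marker has made to the cell, and whether a *head* is present, together with the head's phase in $\{0,\dots,5\}$. The root also has a *display* qubit.

Initially the marker and head are at the root, the phase is $0$, $p(0)=1$, and all other counters are $0$. All data qubits and the display are in $|0\rangle$. With the head at $v$, the next step is as follows.

| Phase | Condition | Step |
|---|---|---|
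| 0 | $v$ is active and $p(v)=1$ | Apply $e^{-ix_v\vartheta Y}$ to the data qubit and enter phase 1. |
| 1, 3 | $v$ is not the root | Move the head to the parent. |
| 1, 3 | $v$ is the root | Swap the data qubit with the display and enter the next phase. |
| 2, 4 | The marker is elsewhere | Move the head to child number $p(v)$. |
| 2 | The marker is at $v$ | Enter phase 3. |
| 4 | The marker is at $v$ | Apply $e^{ix_v\vartheta Y}$ to the data qubit and enter phase 5. |
| 0, 5 | All remaining cases | Move head and marker to child number $p(v)$, or to the parent if there is no such child. Increment the new cell's counter and enter phase 0. |

Every move also swaps the data qubits of the two cells. The machine halts when the last rule finds neither a child nor a parent.

Thus the marker traverses the tree depth first. On its first visit to an active cell $a$, the head carries the state $\cos\vartheta|0\rangle+x_a\sin\vartheta|1\rangle$ to the display. It leaves the state there during phases 2 and 3, then carries it back and resets it. The total number of steps is $L=\Theta(K\ell)$. The control configurations $0,\dots,L$ are independent of $x$, and they are distinct because the machine is deterministic and halts.

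The next step is determined by the control register of the head's cell. The previous step is also determined locally:

- In phase 1 or 3, it was a phase change if the marker is present, and otherwise a move from child $p(v)$.
- In phase 2 or 4, it was a phase change if $v$ is the root, and otherwise a move from the parent.
- In phase 5, it was a phase change.
- In phase 0, it was a move from the parent if $p(v)=1$, and otherwise from child $p(v)-1$. The earlier phase was 5 exactly if that neighbor is active with counter $1$. The root with counter $1$ in phase 0 has no predecessor.

*The Hamiltonian.* We follow Feynman's clock construction [21]. Represent each step by the operator $|\text{after}\rangle\langle\text{before}|$ on the control registers of the one or two cells involved, tensored with its gate. Let $U$ be the sum of the distinct operators obtained, and let $|q\rangle_x$ be the full machine state after $q$ steps. By local determinism in both directions, $U$ and $U^\dagger$ act as $\mathsf S$ and $\mathsf S^\dagger$ on the span of $|0\rangle_x,\dots,|L\rangle_x$.

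In the expansion of $U^l$, keep only those products in which each step starts at the cell where the preceding step ended. Call their sum $U_l$. On the same span, $U_l$ and $U_l^\dagger$ act as $\mathsf S^l$ and $(\mathsf S^\dagger)^l$. Define

$$
H_x=\frac{iJ}2\sum_{l=1}^D\gamma_l\,(U_l-U_l^\dagger),\qquad J=\frac{L-\ell}T,
$$

with the coefficients for $\nu=D$. It preserves the span and acts on it as $Jh_D$.

Encode each cell in a constant-size cube of qubits, with the display at the corner of the lattice. The terms of $H_x$ have bounded diameter, and boundedly many touch each site. Hence $H_x$ is admissible once $r\ge r_0(D)$ and $J$ is below a constant.

Choose $\ell=\lfloor c_1N_*^{1/D}\rfloor$ with $c_1=c_1(D)$ small. Then the machine fits in the lattice, $J$ is small enough, and $N\ge L/\ell$. For now, assume $\ell$ exceeds a large constant, so that $K=\Theta(N_*)$.

*The trace reveals the signs.* Start in $\sum_q\phi_0(q)|q\rangle_x$, with width $W=\ell$. By Lemma IV.1, the clock amplitudes at any time $t\le T$ are within $\mathcal O(L\ell^{-2D-1})=\mathcal O(\ell^{-D})\le1/2$ of $\phi_{Jt}$ in norm.

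The sign $x_a$ is displayed during at least $2\ell+2$ consecutive configurations, starting at some $q_a$. When $Jt\in[q_a,q_a+\ell]$, the clock lies in this window with probability at least $3/4$. The display then satisfies $x_a\langle X\rangle\ge\frac12\sin2\vartheta$. These time intervals are disjoint, and each contains at least $N\ell/(2L)$ grid points.

Guess $x_a$ from the sign of the mean of the reconstruction on its interval. Each wrong guess contributes at least $\ell\sin^2(2\vartheta)/(8L)=\Omega(\vartheta^2/K)$ to the squared RMSE. Set $\vartheta=C_1\epsilon$ with $C_1$ large, and take $\epsilon_0=\pi/(4C_1)$. A successful reconstruction then makes at most $K/12$ wrong guesses. The expected fraction of wrong guesses is therefore at most $1/3+1/12=5/12$.

*A shot reveals little.* We use a quantum adversary argument [22]. Let $x^a$ be $x$ with sign $a$ flipped, and let $|\psi_x(t)\rangle$ be the evolved state. The clock amplitudes do not depend on $x$, so

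$$
\langle\psi_x(t)|\psi_{x^a}(t)\rangle=1-(1-\cos2\vartheta)\,b_a(t),\qquad\sum_ab_a(t)\le1.
$$

Here $b_a(t)$ is the probability that the marker is at $a$ and the phase is between 1 and 4.

Purify the protocol. It then alternates $x$-independent isometries with the maps $|j\rangle\mapsto|j\rangle|\psi_x(t_j)\rangle$. Let $|\Psi_x\rangle$ be its state before a shot, and let $\Pi_j$ project onto the request for timestep $j$. The shot changes $\langle\Psi_x|\Psi_{x^a}\rangle$ in absolute value by at most

$$
\vartheta^2\sum_jb_a(t_j)\left(\|\Pi_j\Psi_x\|^2+\|\Pi_j\Psi_{x^a}\|^2\right).
$$

The average of this quantity over uniform $x$ and $a$ is at most $2\vartheta^2/K$. At the end of the protocol, therefore,

$$
\mathbb E_{x,a}\big(1-\mathrm{Re}\langle\Psi_x|\Psi_{x^a}\rangle\big)\le2\vartheta^2N_{\rm tot}/K.
$$

By Jensen's inequality, the mean trace distance between the two final states is at most $2\vartheta\sqrt{N_{\rm tot}/K}$. A guessing error of at most $5/12$ requires this mean to be at least $1/6$. Thus

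$$
N_{\rm tot}\ge\frac K{144\,\vartheta^2}=\Omega(N_*/\epsilon^2).
$$

Finally, if $N_*$ is bounded by a constant, use the same argument with $K=1$, $H=0$, and the corner qubit in the state $\cos\vartheta|0\rangle\pm\sin\vartheta|1\rangle$. ∎

Theorems III.2 and IV.1 together establish Eq. (1).

### C. Nonadaptive Pauli measurements

Call a protocol *nonadaptive Pauli* if it measures every shot in a product Pauli basis, with timesteps and bases chosen independently of the outcomes. This includes CSST and its variants with biased or derandomized shadows.

**Theorem IV.2.** *For every $\kappa\in(0,1)$ there is a range $r$ such that the following holds for all large $T$, all $N\ge T$, and all lattices of side at least $2T+2$. There is a qubit for which:*

*(a) Any nonadaptive Pauli protocol that reconstructs its three Pauli traces to RMSE $1/20$ with probability at least $2/3$, for all admissible Hamiltonian generators and initial states, uses at least $T^{1-\kappa}$ shots.*

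*(b) For every orthonormal basis, some such generator and initial state produce a $Z$ trace that needs $\Omega(T^{1-\kappa}/\log N)$ basis vectors to be approximated to RMSE $1/20$.*

Appendix E gives the proof. For chains, the gap between nonadaptive Pauli protocols and general protocols is thus nearly quadratic.

## V. Conclusion

For time-independent local dynamics, the number of shots needed to reconstruct the Pauli-signal matrix is governed by the growth of the light cone. With joint measurements, $\widetilde{\mathcal O}(T^{D/(D+1)}/\epsilon^2)$ shots suffice even when a single trace contains nearly $T$ independent bits. At sufficiently large constant range, this exponent is optimal. The saving comes from reading a whole stretch of the future out of one stored state, using a rule that is shared by all stretches.

Several questions remain open. We do not know whether the optimal exponent can be reached efficiently, or with adaptive single-copy measurements. Our guarantees concern RMSE, and accuracy at every timestep may have a different exponent. Finally, we have not shown that the lower bounds hold for nearest-neighbor qubit interactions.

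## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $n,\ D,\ r$ | Number of qubits, lattice dimension, interaction range |
| $M,\ w$ | Number of observables, maximum Pauli weight |
| $T,\ N$ | Duration of the window, number of timesteps |
| $N_*$ | $\min\{N,n,T^{D/(D+1)}\}$ |
| $m,\ \tau$ | Number of anchors, block duration |
| $k,\ R$ | Copies per anchor and number of probes in one round |
| $P,\ \eta$ | Logarithm of the number of labels, prediction error |
| $\Lambda,\ V$ | Sites in a light cone, their number |

## Appendix B: Derivation of the light-cone bound

Let $C_v(u)=\max_{\mathcal M\in\mathfrak L_v}\|\mathcal M^\dagger A(u)\|$. Split $\mathcal K(u)$ into the terms centered within distance $2r$ of $v$ and the rest. The Heisenberg propagator of the rest is a contraction, and it commutes with every $\mathcal M^\dagger$ for $\mathcal M\in\mathfrak L_v$ because their supports are disjoint. Duhamel's formula gives

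$$
C_v(u)\le C_v(0)+\sum_{\|v'-v\|_\infty\le2r}\int_0^uC_{v'}(s)\,ds.
$$

Define $G(u)=\sum_ve^{\mathrm{dist}(v)/(2r)}C_v(u)$. Each site has at most $z$ sites within distance $2r$, and their weights differ from its own by at most a factor $e$. Hence $G(u)\le G(0)+ez\int_0^uG(s)\,ds$.

Since $\mathcal M^\dagger(I)=0$, only sites with $\mathrm{dist}(v)\le r$ contribute to $G(0)$, so $G(0)\le2wz$. Grönwall's inequality gives $G(u)\le2wz\,e^{ezu}$, which implies Lemma II.1. ∎

## Appendix C: The pretty good measurement and estimation error

The PGM is also defined for positive weights $\pi_x$ that do not sum to one. The array $\pi_x\mathrm{Tr}(\sigma_xE_{x'})$ is symmetric and has both marginals equal to $\pi$. With $G=\sum_x\pi_xg(x)\sigma_x$, it follows that

$$
\mathcal E_\pi(g)\equiv\sum_x\pi_xg(x)^2-\mathrm{Tr}\big(G\mathcal J_{\bar\sigma}(G)\big)=\frac12\sum_{x,x'}\pi_x\mathrm{Tr}(\sigma_xE_{x'})\,(g(x)-g(x'))^2. \tag{9}
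$$

*Proof of Lemma III.1(a).* We use Personick's argument [23]. Consider a POVM $\{F_y\}$ whose real outcomes $y$ are the estimates, and let $B=\sum_yyF_y$. Since $\sum_yy^2F_y\ge B^2$, its error is at least

$$
\sum_x\pi_xg(x)^2-2\,\mathrm{Tr}(GB)+\mathrm{Tr}(\bar\sigma B^2).
$$

In an eigenbasis of $\bar\sigma$, with eigenvalues $\lambda_a$, completing the square gives

$$
2\,\mathrm{Tr}(GB)-\mathrm{Tr}(\bar\sigma B^2)\le\sum_{a,b}\frac{2|G_{ab}|^2}{\lambda_a+\lambda_b}\le\sum_{a,b}|G_{ab}|^2\,\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}=\mathrm{Tr}\big(G\mathcal J_{\bar\sigma}(G)\big).
$$

The last quotient is read as $1/\lambda_a$ when $\lambda_a=\lambda_b$. The second inequality says that the logarithmic mean is at most the arithmetic mean. Thus $\mathcal E_\pi(g)\le\mathrm{mmse}(g|Q)$, and Eq. (9) gives the claim. ∎

*Proof of Lemma III.1(b).* For $|s|\le1/2$, let $Y_s=\pm1$ have conditional mean $sg(x)$, and let $F(s)=\mathsf I(x:Y_s|Q)$. For $y=\pm1$, define

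$$
\pi_x^y=\pi_x\,\frac{1+syg(x)}2,\qquad\bar\sigma^y=\sum_x\pi_x^y\sigma_x,\qquad g_y(x)=\frac{g(x)}{1+syg(x)}.
$$

Up to a constant independent of $s$,

$$
F(s)=\sum_y\left[\sum_x\pi_x^y\log\pi_x^y-\mathrm{Tr}(\bar\sigma^y\log\bar\sigma^y)\right].
$$

The weights are affine in $s$, with derivatives $y\,\pi_x^yg_y(x)$, and $\mathcal J$ is the derivative of the matrix logarithm. Differentiating twice therefore gives $F''(s)=\sum_y\mathcal E_{\pi^y}(g_y)$.

We have $\pi_x^y\ge\pi_x/4$ and $|g_y(x)-g_y(x')|\ge\frac49|g(x)-g(x')|$. Moreover, the PGM for $\pi^y$ is one possible way to estimate $g$ under the original prior. Equation (9) now gives

$$
F''(s)\ge2\cdot\frac12\cdot\frac14\cdot\frac{16}{81}\,\mathrm{mmse}(g|Q)=\frac4{81}\,\mathrm{mmse}(g|Q).
$$

The function $F$ is even and $F(0)=0$. Integrating twice gives $F(1/2)\ge\mathrm{mmse}(g|Q)/162$. ∎

## Appendix D: Testing traces with classical shadows

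We prove Lemma III.2. Consider the scales $a=1,\frac12,\frac14,\dots$, ending at the first one that is at most $\epsilon/3$. Let $B=C\log(M/\delta')$ for a large constant $C$.

At scale $a$, draw $n_a=\lceil Ba^2/\epsilon^2\rceil$ independent uniform timesteps. At each of them, estimate all observables to accuracy $a/2$. By Eq. (2), $\mathcal O(a^{-2}\log(M/\epsilon\delta'))$ snapshots per timestep make all estimates accurate with probability at least $1-\delta'/2$. Summing over the $\mathcal O(\log(1/\epsilon))$ scales gives the stated cost.

Fix a candidate, and let $e_j\in[-2,2]$ be its true error at timestep $j$. Flag a sample at scale $a$ if the candidate differs from the shadow estimate by more than $a$. Accept if

$$
\Sigma\equiv\sum_a\frac{a^2}{n_a}\,(\text{number of flags at scale }a)\le\frac{\epsilon^2}{24}.
$$

Define $\Sigma^+$ and $\Sigma^-$ in the same way, with the flag conditions $|e_j|>a/2$ and $|e_j|>3a/2$, respectively. When all shadow estimates are accurate, $\Sigma^-\le\Sigma\le\Sigma^+$.

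Summing a geometric series gives $\mathbb E\,\Sigma^+\le\frac{16}3\mathrm{RMSE}^2$. This is at most $\epsilon^2/48$ when the RMSE is at most $\epsilon/16$.

If $|e_j|>\epsilon/2$, some scale satisfies $|e_j|/3\le a<2|e_j|/3$. Hence $\mathbb E\,\Sigma^-\ge(\mathrm{RMSE}^2-\epsilon^2/4)/9$. This is at least $\epsilon^2/12$ when the RMSE exceeds $\epsilon$.

Both $\Sigma^\pm$ are sums of independent variables in $[0,\epsilon^2/B]$. By the Chernoff bound, the relevant sum falls on the wrong side of $\epsilon^2/24$ with probability $e^{-\Omega(B)}\le\delta'/(2M)$. A union bound over the candidates completes the proof. ∎

## Appendix E: Derivation of the lower bound for Pauli measurements

We prove Theorem IV.2 by sending bits past a display qubit. Each bit is encoded in a parity that random Pauli measurements rarely detect. Constants in this appendix may depend on $\kappa$.

*The Hamiltonian.* Use a line of qubits indexed by the integers $|y|\le T$, with a display qubit inserted between $0$ and $1$. All other qubits are idle. Set

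$$
W=\lceil T^{\kappa/2}\rceil,\qquad\nu=\lceil4/\kappa\rceil,\qquad b=\lceil2\log T\rceil.
$$

Let $H_0=J\sum_{y,y'}(h_\nu)_{yy'}f_y^\dagger f_{y'}$, where the $f_y$ are Jordan-Wigner fermions on the line without the display. Let $U$ flip the display exactly when the number of fermions at $y\ge1$ is odd.

In $H=UH_0U^\dagger$, each hopping term across the display acquires a factor $X$ on the display, and the other terms are unchanged. So $H$ is admissible with range $\nu+1$ when $J\le1$ is a small enough constant.

*The initial state.* Let $K=\lfloor JT/(2bW)\rfloor$ and $x\in\{0,1\}^K$. Group $a$ consists of the $b$ modes $\phi_{-pW}$ with $(2a-2)b<p\le(2a-1)b$. Occupy its modes uniformly at random, subject to the number of fermions having parity $x_a$, independently for each group. Leave all other modes empty, put the display in $|0\rangle$, and apply $U$.

A creation operator has norm equal to the norm of its mode. By Lemma IV.1, replacing each evolved mode by $\phi_{Jt-pW}$ therefore changes the state by $\mathcal O(T^2W^{-2\nu-1})=\mathcal O(T^{-2})$ in trace norm. We may assume $N_{\rm tot}\le T$. The replacement then changes the traces and the success probability by $o(1)$, and we make it from now on.

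*The trace reveals the bits.* For $Jt\in[(2a-1)bW,\,2abW]$, exactly the first $a$ groups have passed the display. Its expectation is then

$$
\langle Z\rangle=z_a\equiv(-1)^{x_1+\dots+x_a}.
$$

Each of these disjoint intervals contains at least $N/(8K)$ grid points. Taking the sign of the mean on each interval, a reconstruction with RMSE $1/20$ recovers all but $K/12$ of the $z_a$.

Choose $x$ uniformly, so that $z$ is also uniform. Conjugate the Hamiltonian and the state by independent, uniformly random single-qubit Clifford gates $\mathcal C$. The display's $Z$ becomes one of its three Pauli observables, up to sign. Given $\mathcal C$, the protocol thus guesses $z$ with an expected error fraction of at most $5/12+o(1)$. Fano's inequality, applied to each bit, gives

$$
\mathsf I(x:\text{data}\,|\,\mathcal C)=\Omega(K). \tag{10}
$$

*A shot reveals a constant number of bits.* Condition on the protocol's timesteps and bases. Given $x$ and $\mathcal C$, the shots are independent, so the left side of Eq. (10) is at most the sum of the single-shot informations. Each of these equals the information obtained by measuring the unconjugated state in a known, uniformly random Pauli basis.

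The modes occupy disjoint intervals, and at most one group straddles the display. The state is therefore a tensor product. One factor contains the display and one group, and it depends on $x$ through at most two bits. Every other group forms a factor that depends only on its own $x_a$.

Consider a single mode $\phi$. Let $\mu_0$ and $\mu_1$ be the laws of the bases and outcomes on its interval when it is empty and occupied, respectively. Under $\mu_0$, the likelihood ratio is

$$
\Upsilon=\Big|\sum_y\phi(y)\,\xi_y\Big|^2.
$$

Here the $\xi_y$ are independent. Each is $0$ with probability $1/3$, corresponding to the $Z$ basis, and is otherwise uniform on $\{\pm1,\pm i\}$. Direct expansion gives $\mathbb E\,\Upsilon=2/3$ and $\mathbb E\,\Upsilon^2\le8/9$. Hence the total variation distance satisfies

$$
1-\mathrm{TV}(\mu_0,\mu_1)=\mathbb E\min(1,\Upsilon)\ge\mathbb E\,(\Upsilon-\Upsilon^2/4)\ge4/9.
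$$

The law for a whole group is $\bigotimes\frac{\mu_0+\mu_1}2+(-1)^{x_a}\bigotimes\frac{\mu_0-\mu_1}2$. The two parities thus give laws at total variation distance at most $(5/9)^b\le1/T$. The information about a uniform bit is at most $\log2$ times this distance.

Since $K\le T$, one shot carries at most three bits. Equation (10) now gives $N_{\rm tot}=\Omega(K)=\Omega(T^{1-\kappa/2}/\log T)$, which proves (a).

*Incompressibility.* By the Gilbert-Varshamov bound, there are $e^{\Omega(K)}$ strings $z$ at pairwise Hamming distance at least $K/4$. Their traces are pairwise at least $1/3$ apart in RMSE. If all have $s$-sparse approximations within $1/20$, these approximations are $1/5$-separated and have RMS norm at most $2$. A volume bound allows at most $\binom Ns e^{\mathcal O(s)}$ such vectors. Thus $s\log N=\Omega(K)$, which proves (b). ∎

## Appendix F: The polynomial-time protocol

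We prove Theorem III.3 using two known results.

- Evolution under a known, piecewise constant local Lindbladian can be simulated by a circuit of size polynomial in the number of qubits, the number of pieces, the duration, and the inverse error [24].
- Given circuits for $p$ two-outcome measurements, all their expectations can be estimated to accuracy $\epsilon$, with probability at least $2/3$, from $\mathcal O(\sqrt p\log(2p)/\epsilon^2)$ copies. The gate count is polynomial in $p$, $1/\epsilon$, and the circuit sizes [4].

We take simulation errors inverse polynomially small, below all accuracies used here. We fit each generator only through its effect on the current predictor, an idea related to value-targeted regression [25]. It suffices to obtain RMSE $\mathcal O(\epsilon)$.

*Setup.* Let $O$ be the observable and let $\tau\ge2$ be an integer. Choose $\Lambda$ as a neighborhood of the support of $O$ such that the tail in Lemma II.1 is at most $\epsilon/\tau$ for $u\le\tau$. Its size is $V=\mathcal O((\tau/\epsilon)^D)$. Set $\Delta=1/\lceil1/\epsilon\rceil$ and $\zeta=\Delta/(\tau V^2)$.

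Round each $t_j$ down to a multiple $\bar t_j$ of $\Delta$. Since $\|\mathcal L^\dagger O\|=\mathcal O(1)$, this changes the trace by $\mathcal O(\epsilon)$. Measure the rounded times below $\tau$ directly. Write $\|\cdot\|_{\rm rms}$ for the RMS norm over the remaining indices $j$.

*Learning the predictors.* We construct $A_0=O$ and $A_{q+1}=e^{\zeta\mathcal K_q^\dagger}A_q$ for $q<\tau/\zeta$. Each $\mathcal K_q$ is admissible, with terms centered only in $\Lambda$. Thus $\|A_q\|\le1$, the support of $A_q$ has size $\mathcal O(V)$, and $A_q$ can be measured by simulation. Define

$$
g_q(j)=\mathrm{Tr}\big(A_q\,\rho(\bar t_j-q\zeta)\big).
$$

The function $g_0$ is the rounded trace, and we keep every $g_q$ close to it.

Given $A_q$, let $u_j=\bar t_j-(q+1)\zeta\ge0$. For a candidate generator $\mathcal K$, define the residual

$$
e_{\mathcal K}(j)=\mathrm{Tr}\big(A_q\,\mathcal K(\rho(u_j))\big)-\frac{\mathrm{Tr}\big(A_q\,[\rho(u_j+\zeta)-\rho(u_j)]\big)}\zeta.
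$$

Both $\|(\mathcal K^\dagger)^2A_q\|$ and $\|(\mathcal L^\dagger)^2A_q\|$ are $\mathcal O(V^2)$, and $\zeta V^2\le\epsilon/\tau$. Taylor's theorem therefore gives, pointwise in $j$,

$$
g_{q+1}-g_q=\zeta\,e_{\mathcal K_q}+\mathcal O(\zeta\epsilon/\tau). \tag{11}
$$

Taylor's theorem and Lemma II.1 also show that the candidate $\mathcal K=\sum_{v\in\Lambda}\mathcal L_v$ has residual $\mathcal O(\epsilon/\tau)$ at every $j$. So a good fit exists at every step.

To find one, expand each local term in a fixed basis of Hermiticity-preserving, trace-annihilating maps. Each basis map is a multiple of a difference of two channels, since adding a small multiple of it to the completely depolarizing channel gives a channel.

We can then write $e_{\mathcal K}(j)=\mathbf k\cdot\boldsymbol\Phi(j)$, where $\mathbf k$ lists the $\mathcal O(V)$ bounded coordinates of $\mathcal K$, followed by a $1$. Each entry of $\boldsymbol\Phi(j)$ has a one-shot unbiased estimator of magnitude $\mathcal O(1/\zeta)$. It follows that

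$$
\|e_{\mathcal K}\|_{\rm rms}^2=\mathbf k^{\mathsf T}\Gamma\mathbf k,\qquad\Gamma=\mathbb E_j\,\boldsymbol\Phi(j)\boldsymbol\Phi(j)^{\mathsf T},
$$

and each entry of $\Gamma$ has a two-shot unbiased estimator of magnitude $\mathcal O(\zeta^{-2})$.

Estimate every entry to accuracy $(\epsilon/(\tau V))^2$, symmetrize, and add $\mathcal O(V)$ times this accuracy to the diagonal to make the estimate positive semidefinite. The resulting quadratic form is accurate to $\mathcal O(\epsilon^2/\tau^2)$ on all candidates. Minimizing it to that accuracy over $\prod_{v\in\Lambda}\mathfrak L_v$ is a polynomial-time convex program, and it yields $\|e_{\mathcal K_q}\|_{\rm rms}=\mathcal O(\epsilon/\tau)$. Summing Eq. (11) gives

$$
\|g_q-g_0\|_{\rm rms}=\mathcal O(\epsilon)\quad\text{for all }q\le\tau/\zeta. \tag{12}
$$

Use fresh shots at each step. By Hoeffding's inequality and a union bound, all steps and all direct measurements succeed with probability at least $0.9$, using $\mathcal O((\tau/\epsilon)^{C_2})$ shots for some $C_2=C_2(D)\ge3$.

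*Reading the anchors.* Choose $u_0$ uniformly from $\Delta\mathbb Z\cap[0,\tau)$, and place anchors at the points of $u_0+\tau\mathbb Z$ in $[0,T]$. At each anchor, estimate the $\tau/\Delta$ observables $A_q$ with $q\zeta\in\Delta\mathbb Z\cap[0,\tau)$ to accuracy $\epsilon$. Using [4] and taking medians of repetitions, all estimates succeed with probability at least $0.9$ at a cost of $\mathcal O(\sqrt\tau\,\epsilon^{-5/2}\log^2(\tau T/\epsilon))$ copies per anchor.

For each remaining $j$, output the estimate of $g_q(j)$, where $q\zeta$ is the lag from the latest anchor at or before $\bar t_j$. For every $j$, this lag is uniform on $\Delta\mathbb Z\cap[0,\tau)$. By Eq. (12), the squared RMS distance between these values $g_q(j)$ and $g_0$ has expectation $\mathcal O(\epsilon^2)$ over $u_0$. Markov's inequality makes it $\mathcal O(\epsilon^2)$ with probability at least $0.9$.

The overall success probability is at least $0.7$. With $\tau=\lceil T^{1/(2C_2)}\rceil+1$, the total number of shots is

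$$
\mathcal O\!\left((\tau/\epsilon)^{C_2}+T\,\tau^{-1/2}\epsilon^{-5/2}\log^2(T/\epsilon)\right)=\mathcal O\big(T^{1-1/(5C_2)}\,\epsilon^{-C_2}\big).
$$

All circuits and classical computations have size polynomial in $N$, $T$, and $1/\epsilon$. ∎
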